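# Near-Optimal Generalization for Deep Residual Networks Below Width $\gamma^{-8}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Frei, Cao and Gu (2019) proved that gradient descent trains a deep ReLU residual network to test error $\varepsilon$ on data with random feature margin $\gamma$. Their guarantee needs width $\mathrm{poly}(\gamma^{-1})\max(d,\varepsilon^{-14})$ and $\mathrm{poly}(\gamma^{-1})\varepsilon^{-4}$ samples. Later margin-based guarantees for deep ReLU networks still need at least $\gamma^{-8}$ units in every layer. For the architecture, initialization and algorithm of Frei et al., we show that width $\tilde O(\gamma^{-6})$ and $\tilde O(\gamma^{-2}\varepsilon^{-1})$ samples suffice. This sample size is optimal up to logarithms. If the widths may differ, then $\tilde O(\gamma^{-16/3})$ units suffice in the last hidden layer and $\tilde O(\gamma^{-2})$ in all the others. The bounds are independent of the input dimension and polylogarithmic in the depth. The proof replaces uniform linearization of the network by a relative bound on the change of its gradient and a decoupling of its neurons.

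## 1 Introduction

Overparameterized networks can fit arbitrary labels, yet gradient descent often finds weights that predict well. One way to explain this is to show that training ends near the random initialization, and that the networks near initialization form a small class. Cao and Gu (2019) carried out this program for deep fully connected networks. Frei, Cao and Gu (2019) extended it to residual networks and found that the required width then depends only logarithmically on the depth. The dependence on the margin and on the target error remained a polynomial of high degree.

Subsequent work has improved the dependence on the target error, but it meets a common obstacle in the margin. To fit data with margin $\gamma$, a network of width $m$ moves a distance $\tau\approx1/(\gamma\sqrt m)$. At this distance, the standard bound on the linearization error of a ReLU network is $\tau^{4/3}\sqrt m$. This is smaller than a constant only when $m\gtrsim\gamma^{-8}$. In this paper we prove optimization and generalization guarantees at widths for which that bound is large.

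### 1.1 Our Contributions

We study binary classification with the cross-entropy loss. All hidden layers are trained by full-batch gradient descent, with a common step size, from independent Gaussian weights. We call the first $L$ layers the *trunk*. They have width $m$, and the last hidden layer has width $M$.

1. If $m=\tilde\Omega(\gamma^{-2})$ and $M=\tilde\Omega(\gamma^{-16/3}\vee m^{2/3}\gamma^{-2})$, with $m=O(M)$, then gradient descent reaches surrogate training error $\varepsilon$. It takes $\tilde O(\gamma^{-2}\varepsilon^{-1})$ constant steps, or $\tilde O(\gamma^{-2})$ steps normalized by the surrogate error.
2. The networks within distance $\tau$ of initialization have Rademacher complexity $\tilde O(\tau^{5/3}\sqrt M+\tau\sqrt{M/n})$. The corresponding exponent in Frei et al. is $4/3$. Once the first term is below a constant, it disappears from the test error bound, and the remaining statistical term is $\tilde O(M\tau^2/n)$.
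3. Consequently $n=\tilde O(\gamma^{-2}\varepsilon^{-1})$ samples give test error $\varepsilon$. No learning algorithm can improve this by more than logarithmic factors.

The table compares guarantees for full-batch gradient descent on deep ReLU networks, omitting logarithms.

| Work | Architecture | Width | Samples |
|---|---|---|---|
| Frei et al. (2019) | residual | $\mathrm{poly}(\gamma^{-1})\max(d,\varepsilon^{-14})$ | $\mathrm{poly}(\gamma^{-1})\varepsilon^{-4}$ |
| Chen et al. (2021) | fully connected | $L^{22}\gamma^{-8}$ | $e^{O(L)}\mathrm{poly}(\gamma^{-1})\varepsilon^{-2}$ |
| Li et al. (2025, Theorem 3) | fully connected | $n^3dL^{16}\gamma^{-8}$ | $L^6\gamma^{-2}\varepsilon^{-1}$ |
| This paper, equal widths | residual | $\gamma^{-6}$ | $\gamma^{-2}\varepsilon^{-1}$ |
| This paper, narrow trunk | residual | $m=\gamma^{-2}$, $M=\gamma^{-16/3}$ | $\gamma^{-2}\varepsilon^{-1}$ |

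The second and third rows measure the margin with tangent features. We use the random feature margin of Frei et al., and our proof relies on that form of the assumption.

### 1.2 Additional Related Work

Ji and Telgarsky (2020) showed that width $\tilde O(\gamma^{-8})$ suffices for one hidden layer. Chen et al. (2021) extended this to deep networks by observing that a constant linearization error is enough. They also obtained a $1/\varepsilon$ sample complexity for one-pass stochastic gradient descent. Li et al. (2025) obtained that rate for full-batch gradient descent at a width polynomial in $n$, and asked whether their complexity estimate holds at polylogarithmic width.

Smaller widths have been reported in other settings. For one hidden layer, Munteanu et al. (2022) give $\tilde O(\gamma^{-2})$ with a coupled initialization. Telgarsky (2022) gives $\tilde O(\gamma^{-2})$ for stochastic gradient descent and gradient flow, again with one hidden layer and with trained output weights. Tikhomirov (2026) treats leaky ReLU networks of fixed depth and logarithmic width on Gaussian mixtures. For smooth activations, Taheri et al. (2025) prove fast rates at a width whose exponent grows with the depth.

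Several of our tools are borrowed:

- The surrogate error comes from Cao and Gu (2019).
- Bounds for weight matrices acting on sparse vectors appear in Allen-Zhu et al. (2019) and Frei et al. (2019).
- Complexity bounds that treat neurons separately were developed for one hidden layer by Daniely and Granot (2024) and Lei and Xie (2026).
- The passage from Rademacher complexity to a fast rate follows Srebro et al. (2010).
- Our last-layer estimate adapts the local nondeterminism method of Berman (1973).
- We bound the length of the trajectory by a Łojasiewicz-type argument. Normalized steps for separable data were studied by Nacson et al. (2019).

## 2 Network Architecture and Optimization Problem

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The restriction of a vector $a$ to a set of coordinates $T$ is $a_T$, and $\|a\|_0$ is the size of its support. The sine of the angle between $a$ and $b$ is $\rho(a,b)\in[0,1]$.

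Let $m_0=d$, $m_1=\dots=m_L=m$ and $m_{L+1}=M$, with $M$ even. The weight matrix $W_l\in\mathbb R^{m_{l-1}\times m_l}$ has columns $w_{l,j}$. With $\sigma(t)=\max(t,0)$ and $x_0=x$, the network is
$$z_l=W_l^\top x_{l-1},\qquad x_l=\iota_lx_{l-1}+\theta_l\sigma(z_l),\qquad f_W(x)=v^\top x_{L+1}.$$
The residual blocks $2\le l\le L$ have $(\iota_l,\theta_l)=(1,\theta)$. Layers $1$ and $L+1$ have no skip connection, so $(\iota_l,\theta_l)=(0,1)$. The fixed vector $v\in\{\pm1\}^M$ has coordinates summing to zero.

Let $\Sigma_l=\mathrm{diag}(\mathbb 1(z_{l,j}>0))$. The derivatives of $z_l$, $x_l$ and $f_W$ in a direction $V=(V_1,\dots,V_{L+1})$ are defined by $J_0=0$ and
$$Z_lV=V_l^\top x_{l-1}+W_l^\top J_{l-1}V,\qquad J_lV=\iota_lJ_{l-1}V+\theta_l\Sigma_lZ_lV,\qquad\langle\nabla f_W(x),V\rangle=v^\top J_{L+1}V.\tag{2.1}$$
These derivatives may be integrated along segments in weight space, because $(\sigma\circ h)'=\mathbb 1(h>0)h'$ almost everywhere for Lipschitz $h$.

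For $2\le k\le l\le L$, put $H_k^l=(I+\theta\Sigma_lW_l^\top)\cdots(I+\theta\Sigma_kW_k^\top)$, and let $H_k^l=I$ for $k>l$. The backward vectors are
$$b_{L+1}=v,\qquad b_l=(H_{l+1}^L)^\top W_{L+1}\Sigma_{L+1}v\quad(l\le L).$$
Sample inputs are written $x_i$. A second index, as in $x_{l,i}$ or $Z_{l,i}$, means that the input is $x_i$.

Given an i.i.d. sample $S=(x_i,y_i)_{i\le n}$ from $\mathcal D$, with $y_i\in\{\pm1\}$, let $\ell(t)=\log(1+e^{-t})$. The empirical loss and the surrogate error are
$$L_S(W)=\frac1n\sum_i\ell(y_if_W(x_i)),\qquad\mathcal E_S(W)=-\frac1n\sum_i\ell'(y_if_W(x_i))\le L_S(W)\wedge1.$$
Gradient descent is the iteration $W^{(k+1)}=W^{(k)}-\eta_k\nabla L_S(W^{(k)})$.

For a tuple of matrices, set $\|V\|^2=\sum_l\|V_l\|_F^2$ and $\|V\|_\vee=\max_l\|V_l\|_F$. The $\tau$-neighborhood of $W$ is $\mathcal W(W,\tau)=\{W+U:\|U\|_\vee\le\tau\}$.

## 3 Main Theory

We make four assumptions, each implied by those of Frei et al. (2019). The first two concern the data.

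**Assumption 3.1.** Every input satisfies $\|x\|=1$.

**Assumption 3.2.** For $u\sim N(0,I_d)$, write $F_\phi(x)=\mathbb E[\phi(u)\sigma(u^\top x)]$. There are $\gamma>0$ and $\phi$ with $\mathbb E\phi(u)^2\le1$ such that $yF_\phi(x)\ge\gamma$ on the support of $\mathcal D$.

Frei et al. require $\|\phi\|_\infty\le1$. Cauchy–Schwarz shows that $\gamma\le1$. The other two assumptions concern the network.

**Assumption 3.3.** All initial weights are independent, and those of layer $l$ have law $N(0,2/m_l)$.

**Assumption 3.4.** For a fixed constant $\kappa\ge1$, we have $0\le\theta L\le\kappa$ and $m\le\kappa M$.

The proof of Proposition C.5 in Frei et al. takes $\theta L=O(\gamma)$, so that the residual blocks together change the features by less than the margin. Assumption 3.4 allows a change of constant order.

Throughout, $C$ and $c$ are positive constants that depend only on $\kappa$ and may change from line to line. We fix $\delta\in(0,1/2]$ and put
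$$\lambda=\log(2nLM/\delta).$$
In the proofs, $\tilde O(a)$ denotes a quantity bounded in absolute value by $C\lambda^Ca$.

The first theorem bounds the movement of the weights and the training time.

**Theorem 3.5.** Under Assumptions 3.1–3.4, there are constants $C,C',\nu>0$ with the following property. Suppose that
$$m\ge C\lambda^3\gamma^{-2},\qquad M\ge C\lambda^C\big(\gamma^{-16/3}\vee m^{2/3}\gamma^{-2}\big).\tag{3.1}$$
Let $\varepsilon\in[1/(4n),1]$, and use any step sizes with $0<\eta_k\le\nu/(M\mathcal E_S(W^{(k)}))$. Let $K\le\infty$ be the first index with $\mathcal E_S(W^{(K)})\le\varepsilon$. With probability at least $1-\delta$:

(i) every iterate with $k\le K$ satisfies $\|W^{(k)}-W^{(0)}\|\le C'\lambda^2/(\gamma\sqrt M)$;

(ii) $\sum_{k<K}\eta_k\mathcal E_S(W^{(k)})\le C'\lambda^3/(\gamma^2M)$.

Every constant step size $\eta\le\nu/M$ is admissible. The next theorem concerns all networks near initialization and does not use separability.

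**Theorem 3.6.** Suppose that Assumptions 3.1, 3.3 and 3.4 hold, that $m\ge C\lambda$, and that $M^{-1/2}\le\tau\le1$.

(i) Fix $N\le2n$ inputs, and let $\xi_i$ be independent random signs. With probability at least $1-\delta/4$ over $W^{(0)}$, every $\mathcal I\subseteq[N]$ satisfies
$$\mathbb E_\xi\sup_{W\in\mathcal W(W^{(0)},\tau)}\sum_{i\in\mathcal I}\xi_if_W(x_i)\le C\lambda^C\Big(\tau^{5/3}\sqrt M\,|\mathcal I|+\tau\sqrt{M|\mathcal I|}\Big).$$

(ii) Suppose also that $C\lambda^C\tau^{5/3}\sqrt M\le1$ for a sufficiently large $C$. With probability at least $1-\delta$ over $W^{(0)}$ and $S$, every $W\in\mathcal W(W^{(0)},\tau)$ satisfies
$$\mathbb P_{\mathcal D}(yf_W(x)\le0)\le32\,\mathcal E_S(W)+C\lambda^C\frac{M\tau^2}n.$$

Taking $\tau$ from Theorem 3.5 gives the test error guarantee.

**Corollary 3.7.** Let $\varepsilon\in(0,1]$. Suppose that Assumptions 3.1–3.4 hold, and that (3.1) and $n\ge C\lambda^C\gamma^{-2}\varepsilon^{-1}$ hold with a sufficiently large $C$. Stop gradient descent at the first $K$ with $\mathcal E_S(W^{(K)})\le\varepsilon/64$. For either step size rule below, with probability at least $1-\delta$,
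$$\mathbb P_{\mathcal D}(yf_{W^{(K)}}(x)\le0)\le\varepsilon,$$
and the number of steps is bounded as follows.

- If $\eta_k=\nu/M$, then $K\le C\lambda^3\gamma^{-2}\varepsilon^{-1}$.
- If $\eta_k=\nu/(M\mathcal E_S(W^{(k)}))$, then $K\le C\lambda^3\gamma^{-2}$.

For $m=M$, condition (3.1) reads $m=\tilde\Omega(\gamma^{-6})$. For $m=\tilde\Theta(\gamma^{-2})$, it reads $M=\tilde\Omega(\gamma^{-16/3})$. In the second case each residual block has only $\tilde O(\gamma^{-4})$ parameters. Since $\lambda$ contains $\log M$, the sample size has a polylogarithmic dependence on the width.

The sample size is nearly optimal when $d\ge\gamma^{-2}$. For a unit vector $w$, the choice $\phi(u)=w^\top u$ gives $F_\phi(x)=w^\top x/2$. Hence every labeling of $D=\lfloor1/(4\gamma^2)\rfloor$ orthonormal inputs satisfies Assumption 3.2. Learning all labelings of $D\ge2$ points under all input distributions takes $\Omega(D/\varepsilon)$ samples when $\varepsilon\le1/8$ and $\delta\le1/100$ (Ehrenfeucht et al., 1989).

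## 4 Proof Sketch of the Main Theory

We state five key lemmas and explain how they fit together. Complete proofs of the theorems are in Appendix A, and the lemmas are proved in Appendix B.

Fix $N\le2n$ labeled points and write $f_i(W')=f_{W'}(x_i)$. In the lemmas, $W$ is the initialization, and a tilde marks a quantity evaluated at $\tilde W=W+U$. "With high probability" means with probability at least $1-e^{-A\lambda}$, where the constant $A$ can be prescribed by enlarging the other constants. We may therefore take union bounds over $\mathrm{poly}(n,L,M)$ events.

Lemmas 4.3 and 4.4 require only $m\ge C_0\lambda$, for a large constant $C_0$. The other three assume that the points lie in the support of $\mathcal D$ and that
$$m\ge C_0\lambda^3\gamma^{-2},\qquad M\ge C_0\lambda\gamma^{-4}.\tag{4.1}$$

For weights $q\in[0,\infty)^N$, define
$$G(q)=\sum_iq_iy_i\nabla f_i(W),\qquad Q(q)=\sum_{i,i'}\frac{q_iq_{i'}}{\gamma+\rho(x_{L,i},x_{L,i'})}\ \ge\ \frac{\|q\|_1^2}2.$$
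The energy $Q(q)$ is large when $q$ is clustered. The first lemma says that clustering increases the gradient.

**Lemma 4.1 (Gradient lower bound).** With high probability, $\|G(q)\|^2\ge cM\gamma^2Q(q)$ for all $q$.

The same energy controls how much of $q$ lies near the kink of a neuron. For $r>0$, put
$$A_{l,i}(r)=\{j:|z_{l,i,j}|\le r/\sqrt{m_l}\},\qquad\mu_{l,j}(q,r)=\sum_iq_i\mathbb 1(j\in A_{l,i}(r)).$$

**Lemma 4.2 (Mass near the kinks).** With high probability, the following hold for all $q$ and all $r>0$.

(i) In every layer, $\sum_j\mu_{l,j}(q,r)^2\le C\big(m_lr(r+\gamma)+\lambda\big)Q(q)$.

(ii) All but $\tilde O(1/\gamma)$ indices $j\in[M]$ satisfy $\mu_{L+1,j}(q,r)^2=\tilde O\big((r+\gamma)^{2/3}Q(q)\big)$.

In a deep network, a change in the lower layers moves all neurons of a higher layer at once. The next lemma lets us treat these neurons separately. It uses the Euclidean seminorm
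$$\|V\|_\theta^2=(2+\kappa)^{-1}\sum_l\theta_l\|V_l\|_F^2,\qquad\text{which satisfies}\qquad\|V\|_\theta\le\|V\|_\vee\le\|V\|.$$

**Lemma 4.3 (Decoupling).** Fix $\zeta\in(0,2]$. With high probability, the following hold for all $l$ and all $V$ with $\|V\|_\vee\le1$.

(i) $\sum_j\max_i(Z_{l,i}V)_j^2\le C\lambda$.

(ii) There are $V'$ with $\|V'\|_\theta\le1$ and a matrix $B$ with $\|B\|_F\le C/\zeta$ such that, for all $i$,
$$Z_{l,i}V=V_l^\top x_{l-1,i}+B^\top J_{l-1,i}V'+a_i+a_i',\qquad\|a_i\|_\infty\le C\sqrt{\lambda/m_l},\quad\|a_i'\|\le C\zeta.$$

Next we expand the network while keeping its leading nonlinear term. Let
$$\psi(z,t)=\sigma(z+t)-\sigma(z)-\mathbb 1(z>0)t,$$
applied coordinatewise. This function is $1$-Lipschitz in $t$ and vanishes when $|t|\le|z|$. Let $D_{l,i}$ be the set of coordinates at which $\tilde\Sigma_{l,i}$ and $\Sigma_{l,i}$ differ.

**Lemma 4.4 (Refined semismoothness).** With high probability, the following hold for all $i$ whenever $M^{-1/2}\le\tau\le1$, $\|U\|_\vee\le\tau$ and $\|V\|_\vee\le1$:
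$$f_i(\tilde W)=f_i(W)+\langle\nabla f_i(W),U\rangle+\sum_l\theta_l\langle b_{l,i},\psi(z_{l,i},Z_{l,i}U)\rangle+\tilde O(\tau^{5/3}\sqrt M),\tag{4.2}$$
$$|\langle\nabla f_i(\tilde W)-\nabla f_i(W),V\rangle|\le C\sqrt\lambda\sum_l\theta_l\sum_{j\in D_{l,i}}|(Z_{l,i}V)_j|+\tilde O(\tau^{2/3}\sqrt M),\tag{4.3}$$
$$\big\|(\tilde z_{L+1,i}-z_{L+1,i}-Z_{L+1,i}U)_{D_{L+1,i}}\big\|=\tilde O(\tau^{4/3}).\tag{4.4}$$

These four lemmas bound the change in a weighted gradient by a small fraction of that same gradient.

**Lemma 4.5 (Relative stability).** With high probability, the following holds. Suppose that $\omega\in(0,1]$ and
$$M^{-1/2}\le\tau\le\omega^3\gamma^{5/3},\qquad m\tau\le\omega^4\gamma^2M.\tag{4.5}$$
Then, for all $\tilde W\in\mathcal W(W,\tau)$, all $q$ and all $V$,
$$\sum_iq_i|\langle\nabla f_i(\tilde W)-\nabla f_i(W),V\rangle|\le\tilde O(\omega)\,\|G(q)\|\,\|V\|.$$

*Proof sketch of Theorem 3.5.* For $\tau=\tilde\Theta(1/(\gamma\sqrt M))$, the two upper bounds in (4.5) become the two conditions on $M$ in (3.1). Lemma 4.5 then gives a descent inequality and an approximate convexity inequality. Together they bound the length of the trajectory by $C\lambda\tau$. A second use of approximate convexity keeps the iterates within $\tau/2$ of initialization. Lemma 4.1 converts the length bound into a bound on the training time.

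*Proof sketch of Theorem 3.6.* We apply Lemma 4.3(ii) to the nonlinear term in (4.2) and use contraction for each neuron. The matrix $B$ costs a factor $1/\zeta$. For neurons at scaled distance about $r$ from their kink, we take $\zeta=\sqrt r$. Only a fraction of about $r$ of the neurons are of this kind, and this recovers the lost factor. Since the resulting bound holds on every subset of the sample, it bounds the fat-shattering dimension, which gives the fast rate.

## 5 Conclusions

Gradient descent learns data with random feature margin $\gamma$ from a nearly optimal number of samples, using a residual network with one layer of width $\tilde O(\gamma^{-16/3})$ and all other layers of width $\tilde O(\gamma^{-2})$. The usual requirement that the linearization error be uniformly small is not needed. We have not shown that the exponents $16/3$ and $6$ are necessary. It would also be of interest to obtain these widths under a tangent feature margin.

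## A Proofs of Main Theorems and Corollaries

Besides the Hoeffding, Bernstein and Chernoff inequalities, we use the following results. Here $g$ is a standard Gaussian vector.

**(T1) Gaussian concentration** (Ledoux and Talagrand, 1991, Chapters 1 and 3). If $F$ is $1$-Lipschitz, then $\mathbb P(F(g)>\mathbb EF(g)+t)\le e^{-t^2/2}$. If $\mathbb P(g\in\mathcal K)\ge1/2$, then $\mathbb P(\mathrm{dist}(g,\mathcal K)>t)\le e^{-t^2/2}$. An $a\times b$ standard Gaussian matrix has expected norm at most $\sqrt a+\sqrt b$.

**(T2) Matrix series** (Tropp, 2015, Theorem 4.1.1, after integrating the tail). For $a\times b$ matrices $A_i$ and independent random signs or standard Gaussians $\xi_i$,
$$\mathbb E\Big\|\sum_i\xi_iA_i\Big\|^2\le C\log(a+b)\max\Big(\Big\|\sum_iA_iA_i^\top\Big\|,\Big\|\sum_iA_i^\top A_i\Big\|\Big).$$

**(T3) Dual Sudakov inequality** (Ledoux and Talagrand, 1991, Section 3.3). For a seminorm $p$, the Euclidean unit ball contains a $\zeta$-net for $p$ of cardinality at most $\exp(C(\mathbb Ep(g))^2/\zeta^2)$.

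**(T4) Contraction** (Ledoux and Talagrand, 1991, Theorem 4.12). Let the functions $h_i$ be $1$-Lipschitz and vanish at zero. For random signs $\xi_i$ and a bounded set $\mathcal G$,
$$\mathbb E\sup_{t\in\mathcal G}\Big|\sum_i\xi_ih_i(t_i)\Big|^2\le4\,\mathbb E\sup_{t\in\mathcal G}\Big|\sum_i\xi_it_i\Big|^2.$$

**(T5) Covering** (Anthony and Bartlett, 1999, Theorem 12.8). Suppose that a class of $[0,1]$-valued functions on $N$ points has fat-shattering dimension at most $D$ at scale $1/12$. Then it has an $\ell_\infty$ cover of radius $1/3$ and cardinality at most $\exp(C(D+1)\log^2(2N))$.

We also use the elementary bounds at initialization collected in Lemma B.1.

### A.1 Proof of Theorem 3.5

Condition on $S$. For large constants $C_1,C_2$ chosen below, put
$$\tau_0=\frac{C_1\lambda}{\gamma\sqrt M},\qquad\omega_0=\frac1{C_2\lambda},\qquad\tau=\frac{\tau_0}{\omega_0}.$$
Choose $\omega=1/(C\lambda^C)$ so that the factor $\tilde O(\omega)$ in Lemma 4.5 is at most $\omega_0$. Condition (3.1), with a large enough constant, implies (4.1) and (4.5). We work on the events of Lemmas 4.1, 4.5 and B.1.

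Write $U_k=W^{(k)}-W^{(0)}$, $\mathcal L_k=L_S(W^{(k)})$, $\mathcal E_k=\mathcal E_S(W^{(k)})$ and $g_k=-\nabla L_S(W^{(k)})$. Let $d_k=\eta_k\|g_k\|$ be the length of step $k$. At that step we use the weights $q_i=-\ell'(y_if_i(W^{(k)}))/n$, which sum to $\mathcal E_k$.

Suppose that $\|U_k\|\le\tau$. Lemma 4.5 gives $\|g_k-G(q)\|\le\omega_0\|G(q)\|$, so $\|G(q)\|\le2\|g_k\|$. Lemmas 4.1 and B.1(b) yield
$$c\gamma\sqrt M\,\mathcal E_k\le\|g_k\|\le C\sqrt M\,\mathcal E_k,\qquad d_k\le C\nu/\sqrt M\le\tau_0.\tag{A.1}$$
If also $\|W'-W^{(0)}\|\le\tau$, integrating Lemma 4.5 along the segment from $W^{(k)}$ to $W'$ gives
$$\sum_iq_i\big|f_i(W')-f_i(W^{(k)})-\langle\nabla f_i(W^{(k)}),W'-W^{(k)}\rangle\big|\le4\omega_0\|g_k\|\,\|W'-W^{(k)}\|.\tag{A.2}$$

We prove by induction that $\|U_T\|\le\tau/2$ for every finite $T\le K$. Assume this for all indices $k<T$, where $T\ge1$. By (A.1), $\|U_T\|\le\tau$. Fix $k<T$.

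**Descent.** Let $t_i=y_i(f_i(W^{(k+1)})-f_i(W^{(k)}))$. For small $\nu$ we have $|t_i|\le C\sqrt Md_k\le1$. For $|t|\le1$ we have $\ell''(a+t)\le e|\ell'(a)|$. Taylor's formula and (A.2) therefore give
$$\mathcal L_{k+1}-\mathcal L_k\le-\sum_iq_it_i+2\sum_iq_it_i^2\le-(1-4\omega_0-C\nu)\,d_k\|g_k\|\le-\tfrac12d_k\|g_k\|.\tag{A.3}$$

**Approximate convexity.** Convexity of $\ell$ gives $\ell(a)\le e^{-\lambda}-\ell'(a)(\lambda-a)$. Since $k<K$, we also have $e^{-\lambda}\le\varepsilon/2\le\mathcal L_k/2$. Hence
$$\tfrac12\mathcal L_k\le\lambda\mathcal E_k-\sum_iq_iy_if_i(W^{(k)}).$$
Apply (A.2) with $W'=W^{(0)}$, and use $|f_i(W^{(0)})|\le C\sqrt\lambda$. This gives
$$\tfrac12\mathcal L_k+\langle g_k,U_k\rangle\le C\lambda\mathcal E_k+2\tau_0\|g_k\|\le3\tau_0\|g_k\|.\tag{A.4}$$
The last inequality follows from (A.1) and determines $C_1$.

**Length of the trajectory.** By (A.4), $\mathcal L_k\le(6\tau_0+\tau)\|g_k\|\le2\tau\|g_k\|$. Substitution in (A.3) gives $d_k\le4\tau(1-\mathcal L_{k+1}/\mathcal L_k)$. We bound the bracket by $\log(\mathcal L_k/\mathcal L_{k+1})$ for $k<T-1$, and by $1$ for $k=T-1$. Since $\mathcal L_0\le C\sqrt\lambda$ and $\mathcal L_{T-1}\ge\varepsilon$,
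$$\sum_{k<T}d_k\le4\tau\big(1+\log(\mathcal L_0/\varepsilon)\big)\le C_3\lambda\tau,\tag{A.5}$$
where $C_3$ does not depend on $C_2$.

Now (A.1), (A.4) and (A.5) give
$$\|U_T\|^2=\sum_{k<T}\big(2\eta_k\langle g_k,U_k\rangle+d_k^2\big)\le7\tau_0\sum_{k<T}d_k\le\frac{7C_3}{C_2}\tau^2.$$
Taking $C_2\ge28C_3$ closes the induction and proves (i). Part (ii) follows from (A.5) and the bound $\eta_k\mathcal E_k\le Cd_k/(\gamma\sqrt M)$. ∎

### A.2 Proof of Theorem 3.6

**Part (i).** We use the expansion (4.2). The term $f_i(W^{(0)})$ contributes zero in expectation. By Lemma B.1(b) and Cauchy–Schwarz in $\|\cdot\|_\theta$, the linear term contributes at most $C\tau\sqrt{M|\mathcal I|}$. Since $\sum_l\theta_l\le C$, it remains to bound the nonlinear term of a single layer $l$. We drop the index $l$ from $A$, $b$, $z$ and $Z$.

*Splitting by distance to the kink.* Let $r_k=2^k\tau^{2/3}$ for $0\le k\le k_*$, where $k_*$ is the first index with $r_{k_*}\ge1$. Partition $[m_l]$ into the sets
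$$T_{i,k}=A_i(r_k)\setminus A_i(r_{k-1}),$$
reading $A_i(r_{-1})$ as $\emptyset$ and $A_i(r_{k_*})$ as $[m_l]$. There are $O(\lambda)$ values of $k$, so we may treat one at a time. Lemma B.1(d) gives
$$|T_{i,k}|\le C(m_lr_k+\lambda)=\tilde O(Mr_k).\tag{A.6}$$

*Approximation.* Apply Lemma 4.3(ii) to $U/\tau$ with $\zeta=\sqrt{r_k}$, and set
$$t_i=U_l^\top x_{l-1,i}+\tau B^\top J_{l-1,i}V'=Z_iU-\tau(a_i+a_i').$$
Both $t_i$ and $Z_iU$ have norm $\tilde O(\tau)$. Let $s$ be the number of $j\in T_{i,k}$ at which $\psi(z_i,t_i)$ or $\psi(z_i,Z_iU)$ is nonzero. Then
$$s=\tilde O(m_l\tau^2/r_k^2+1).$$
For $k=0$ this follows from the first inequality in (A.6). For $k\ge1$ it follows from $|z_{i,j}|>r_k/(2\sqrt{m_l})$ and the norm bounds.

Replacing $Z_iU$ by $t_i$ in $\sum_{j\in T_{i,k}}b_{i,j}\psi(z_{i,j},(Z_iU)_j)$ therefore changes this sum by at most
$$C\sqrt\lambda\,\tau\Big(s\sqrt{\lambda/m_l}+\sqrt{sr_k}\Big)=\tilde O(\tau^{5/3}\sqrt M).$$
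Here we used $\tau^{2/3}\le r_k\le2$ and $\tau^{2/3}\sqrt M\ge1$.

*Contraction for each neuron.* Define
$$\mathcal G=\big\{(u^\top x_{l-1,i}+w^\top J_{l-1,i}V)_{i\le N}:\ \|u\|,\|w\|,\|V\|_\theta\le1\big\}.$$
The sets $\varrho\mathcal G$ increase with $\varrho$. Let $\varrho_j$ be the sum of the norms of the $j$-th columns of $U_l$ and $\tau B$. Then $(t_{i,j})_i\in\varrho_j\mathcal G$ and $\sum_j\varrho_j^2\le C\tau^2/r_k$. Round each $\varrho_j$ up to a number $2^a\tau/\sqrt M$ with $a\ge0$ an integer. Both properties persist, and the rounded values lie in a fixed set $\mathcal R$ of size $O(\lambda)$.

Put $\mathcal I_j=\{i\in\mathcal I:j\in T_{i,k}\}$ and
$$X_j(\varrho)=\frac1\varrho\sup_{t\in\varrho\mathcal G}\Big|\sum_{i\in\mathcal I_j}\xi_ib_{i,j}\psi(z_{i,j},t_i)\Big|.$$
The operators $J_{l-1,i}$ have norm at most $C$ with respect to $\|\cdot\|_\theta$. They factor through a common Euclidean space of dimension at most $mN$. Thus (T4) and (T2) give
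$$\mathbb E_\xi X_j(\varrho)^2\le C\lambda\,\mathbb E_\xi\Big(\Big\|\sum_{i\in\mathcal I_j}\xi_ix_{l-1,i}\Big\|+\Big\|\sum_{i\in\mathcal I_j}\xi_iJ_{l-1,i}\Big\|\Big)^2=\tilde O(|\mathcal I_j|).$$
For every $U$, the Rademacher sum of the approximation is at most
$$\sum_j\varrho_jX_j(\varrho_j)\le\frac{C\tau}{\sqrt{r_k}}\Big(\sum_j\sum_{\varrho\in\mathcal R}X_j(\varrho)^2\Big)^{1/2}.$$
The right side does not depend on $U$. By (A.6), $\sum_j|\mathcal I_j|=\tilde O(Mr_k|\mathcal I|)$, so its expectation is $\tilde O(\tau\sqrt{M|\mathcal I|})$. None of the events used depends on $\mathcal I$. This proves (i).

**Part (ii).** For a network $f$ in the class, let $a(f)$ count the training points with $yf(x)<1$. Since $-\ell'(1)>1/4$, the ratio $a(f)/n$ is at most four times the surrogate error of $f$. Let $a'(f)$ count the points with $yf(x)\le0$ in an independent second sample of size $n$. For $t\ge8/n$, Chebyshev's inequality applied to the second sample gives
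$$\mathbb P\big(\exists f:\ \mathbb P_{\mathcal D}(yf(x)\le0)>8a(f)/n+t\big)\le2\,\mathbb P\big(\exists f:\ a'(f)>4a(f)+nt/2\big).\tag{A.7}$$

Apply (i) to the $2n$ inputs, and clip the functions $yf(x)$ to $[0,1]$. A set $\mathcal I$ shattered at scale $1/12$ by the clipped class is also shattered by the unclipped class. Its Rademacher sum is then at least $|\mathcal I|/12$. By hypothesis, the first term in (i) is at most $|\mathcal I|/24$. Hence $|\mathcal I|=\tilde O(M\tau^2)$.

By (T5), with probability at least $1-\delta/4$ the clipped class has a $1/3$-cover of size $\exp(\tilde O(M\tau^2))$ on the $2n$ points. The existence of such a cover is invariant under permutations of the points.

Condition on this event, and swap the $i$-th points of the two samples independently with probability $1/2$. Suppose that a cover element $h$ approximates the clipping of $yf(x)$. The set $E=\{h<1/2\}$ contains all points with $yf(x)\le0$, and only points with $yf(x)<1$. Let $s$ and $s'$ count the points of $E$ in the two samples.

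The event on the right of (A.7) forces $s'>4s+nt/2$ for some $h$. It therefore forces $|E|\ge nt/2$ and $s'-s\ge3|E|/5$. For fixed $h$, the difference $s'-s$ is a sum of at most $|E|$ independent signs, so this has probability at most $e^{-9nt/100}$. A union bound over the cover makes the right side of (A.7) at most $\delta$ for $t=C\lambda^CM\tau^2/n$. ∎

### A.3 Proof of Corollary 3.7

Apply both theorems with $\delta/2$ in place of $\delta$. Use the target $\varepsilon/64\ge1/(4n)$ in Theorem 3.5. Part (ii) of that theorem gives the two bounds on $K$. Part (i) gives $W^{(K)}\in\mathcal W(W^{(0)},\tau)$ with $\tau=C\lambda^2/(\gamma\sqrt M)\in[M^{-1/2},1]$.

For this radius, $\tau^{5/3}\sqrt M=\tilde O((M\gamma^5)^{-1/3})$, so (3.1) implies the hypothesis of Theorem 3.6(ii). The test error is therefore at most $\varepsilon/2+\tilde O(1/(\gamma^2n))\le\varepsilon$. ∎

## B Proofs of Key Lemmas

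We need three technical lemmas, which are proved in Appendix C. Let $\beta=m^{-1/2}(1,\dots,1)^\top\in\mathbb R^m$.

**Lemma B.1.** If $m\ge C_0\lambda$, then with high probability the following hold for all $i,i'$ and all layers.

(a) We have $\|W_l\|\le C$ for $l\ge2$, and $\|H_k^l(x_i)\|\le C$. Every composition of consecutive residual blocks is $C$-Lipschitz. Moreover, $\|x_{L,i}-x_{L,i'}\|\le C\|x_i-x_{i'}\|$, and $c\le\langle\beta,x_{l,i}\rangle\le\|x_{l,i}\|\le C$ for $l\in[L]$.

(b) If $\|U\|_\vee\le1$, then $\|\tilde x_{l,i}-x_{l,i}\|+\|\tilde z_{l,i}-z_{l,i}\|\le C\|U\|_\vee$, and for all $V$,
$$\|\tilde J_{l,i}V\|\le C\|V\|_\theta,\qquad\|\tilde Z_{l,i}V\|\le C\|V\|_\vee,\qquad|\langle\nabla f_i(\tilde W),V\rangle|\le C\sqrt M\|V\|_\theta.$$

(c) $|f_i(W)|+\|b_{l,i}\|_\infty\le C\sqrt\lambda$.

(d) For all $r>0$,
$$|A_{l,i}(r)\cap A_{l,i'}(r)|\le C\Big(\frac{m_lr^2}{r+\rho(x_{l-1,i},x_{l-1,i'})}+\lambda\Big).$$
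In particular, $|A_{l,i}(r)|\le C(m_lr+\lambda)$.

(e) For $1\le k<l\le L+1$, every $T\subseteq[m_l]$ and every $h\in\mathbb R^m$,
$$\big\|(W_l^\top H_{k+1}^{l-1}(x_i)h)_T\big\|\le C\sqrt{(|T|+\|h\|_0)\lambda/m_l}\;\|h\|.$$

The second lemma shows that a random feature function can be read off linearly at the top of the trunk.

**Lemma B.2.** Assume (4.1), and fix $\phi$ with $\mathbb E\phi(u)^2\le1$. With high probability over the trunk, there is $\alpha\in\mathbb R^m$ with $\|\alpha\|\le C$ such that $|\langle\alpha,x_{L,i}\rangle-F_\phi(x_i)|\le C\lambda/\sqrt m$ for all $i$.

The third lemma is a tail bound for a single neuron in the last layer. Define
$$\Pi_i(q,r)=\sum_{i'}q_{i'}\min\big(1,\ r\rho(x_i,x_{i'})^{-3/2}\big),\qquad\Pi(q,r)=\max_i\Pi_i(q,r).$$

**Lemma B.3.** Assume (4.1). With high probability over the trunk, all $q$, all $r\in[\gamma,1]$ and all $j$ satisfy
$$\mathbb P_{w_{L+1,j}}\big(\mu_{L+1,j}(q,r)>C\lambda^2\Pi(q,r)\big)\le1/M.$$

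Finally, a centered Gaussian vector $X$ with covariance $\Gamma$ satisfies
$$\mathbb E\exp\big(-\|X\|^2/(2r^2)\big)=\det(I+\Gamma/r^2)^{-1/2}.\tag{B.1}$$

### B.1 Proof of Lemma 4.1: gradient lower bound

Condition on the trunk, and let $h_i=x_{L,i}/\|x_{L,i}\|$. By Lemmas B.1(a) and B.2, there is a unit vector $\alpha$ such that $s_i=\langle\alpha,h_i\rangle$ satisfies $y_is_i\ge\gamma'$, where $\gamma'=c\gamma\le\gamma$. Define
$$\Phi(w)=\sum_iq_i'y_i\mathbb 1(w^\top h_i>0),\qquad q_i'=q_i\langle\beta,x_{L,i}\rangle\in[cq_i,Cq_i].$$
The $j$-th column of the last block of $G(q)$ has inner product $v_j\Phi(w_{L+1,j})$ with $\beta$. Apply Hoeffding's inequality to the product of the two indicators for each pair $i,i'$. With $g\sim N(0,I_m)$, this gives simultaneously for all $q$,
$$\frac{\|G(q)\|^2}M\ge\frac1M\sum_j\Phi(w_{L+1,j})^2\ge\mathbb E\Phi(g)^2-C\sqrt{\lambda/M}\,\|q\|_1^2.\tag{B.2}$$

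Write $g=g_0\alpha+g_\perp$ with $g_\perp\perp\alpha$, and put $t_i=g_\perp^\top h_i$. Let $\varphi$ be the standard normal density. Since $y_i$ is the sign of $s_i$,
$$\mathbb E_{g_0}\big[g_0y_i\mathbb 1(g_0s_i+t_i>0)\big]=\varphi(t_i/|s_i|)\ge\varphi(t_i/\gamma').$$
Cauchy–Schwarz in $g_0$ therefore gives
$$\mathbb E\Phi(g)^2\ge\mathbb E\Big(\sum_iq_i'\varphi(t_i/\gamma')\Big)^2.$$
The covariance of $(t_i,t_{i'})$ has trace at most $2$. Its determinant is at most $\rho(h_i,h_{i'})^2$, because projection does not increase area. By (B.1),
$$\mathbb E\,\varphi(t_i/\gamma')\varphi(t_{i'}/\gamma')\ge\frac1{2\pi}\Big(1+\frac2{\gamma'^2}+\frac{\rho(h_i,h_{i'})^2}{\gamma'^4}\Big)^{-1/2}\ge\frac{c\gamma^2}{\gamma+\rho(h_i,h_{i'})}.$$
Thus $\mathbb E\Phi(g)^2\ge c\gamma^2Q(q)$. By (4.1), the error term in (B.2) is at most half of this. ∎

### B.2 Proof of Lemma 4.2: mass near the kinks

Let $Q_l$ be defined as $Q$, with $x_l$ in place of $x_L$. We first show that
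$$Q_l(q)\le CQ(q)\qquad(0\le l\le L).\tag{B.3}$$
We use the inequality $\rho(a,b)\le\|a-b\|/\|a\|$.

For $l\ge1$, the map $x_l\mapsto x_L$ is positively homogeneous and $C$-Lipschitz. It does not decrease the norm of a nonnegative vector. Also, nonnegative unit vectors satisfy $\|a-b\|\le\sqrt2\rho(a,b)$. It follows that $\rho(x_{L,i},x_{L,i'})\le C\rho(x_{l,i},x_{l,i'})$, which gives (B.3).

For $l=0$, let $k(u)=(\gamma^2+\|u\|^2)^{-1/2}$. This function is a mixture of Gaussian kernels and is therefore positive definite. Unit vectors satisfy $\sqrt2\rho(x,x')\ge\min_\pm\|x\pm x'\|$. Hence
$$Q_0(q)\le C\sum_{i,i'}q_iq_{i'}\big(k(x_i-x_{i'})+k(x_i+x_{i'})\big)\le2C\sum_{i,i'}q_iq_{i'}k(x_i-x_{i'}).$$
The second inequality is Cauchy–Schwarz for the kernel, applied to $\sum_iq_i\delta_{x_i}$ and its reflection through the origin. Lemma B.1(a) gives $\rho(x_{L,i},x_{L,i'})\le C\|x_i-x_{i'}\|$, which completes the proof of (B.3).

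**Part (i).** We have
$$\sum_j\mu_{l,j}(q,r)^2=\sum_{i,i'}q_iq_{i'}|A_{l,i}(r)\cap A_{l,i'}(r)|.$$
Apply Lemma B.1(d), the inequality $r^2/(r+\rho)\le r(r+\gamma)/(\gamma+\rho)$, and (B.3).

**Part (ii).** Normalize so that $\|q\|_1=1$. The claim is immediate for $r>1/2$. By monotonicity, it suffices to treat the $O(\lambda)$ values $r=2^a\gamma\in[\gamma,1]$.

On unit vectors, $\rho(x,x')=\|xx^\top-x'x'^\top\|_F/\sqrt2$ satisfies the triangle inequality. A $\rho$-ball of radius $t\ge\gamma$ therefore has $q$-mass at most $\sqrt{3tQ_0(q)}$. Summing over the radii $2^ar^{2/3}$ gives
$$\Pi(q,r)\le C\sum_{a\ge0}2^{-3a/2}\sqrt{2^ar^{2/3}Q_0(q)}\le Cr^{1/3}\sqrt{Q(q)}.\tag{B.4}$$

To obtain a statement uniform in $q$, we use Maurey's sampling argument. Let $T=\lceil C\lambda/\gamma\rceil$. There are at most $N^T$ empirical distributions $\hat q$ of $T$ indices. Given the trunk, Lemma B.3 shows that the number of $j$ with
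$$\mu_{L+1,j}(\hat q,r)>C\lambda^2\Pi(\hat q,r)$$
is binomial with mean at most $1$. With high probability, this number is at most $CT\lambda=\tilde O(1/\gamma)$ for every $\hat q$.

Now fix any $q$ and draw $T$ indices from it. By Hoeffding's inequality, some outcome $\hat q$ approximates all the $M+N$ numbers $\mu_{L+1,j}(q,r)$ and $\Pi_i(q,r)$ to within $\sqrt\gamma$. Outside the exceptional set of this $\hat q$,
$$\mu_{L+1,j}(q,r)\le C\lambda^2\big(\Pi(q,r)+\sqrt\gamma\big).$$
The claim follows from (B.4), since $\sqrt\gamma\le r^{1/3}$ and $Q(q)\ge1/2$. ∎

### B.3 Proof of Lemma 4.3: decoupling

The term $V_l^\top x_{l-1,i}$ satisfies the bound in (i) by Cauchy–Schwarz in each column. Since $J_0=0$, both claims follow for $l=1$.

Let $l\ge2$. Condition on $W_1,\dots,W_{l-1}$, and write $J_i=J_{l-1,i}$. With high probability, these operators have norm at most $C$ with respect to $\|\cdot\|_\theta$. Their Hilbert–Schmidt norms are then at most $C\sqrt m$. We restrict them to a common Euclidean space of dimension at most $mN$.

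**Part (i).** For a map $\pi:[m_l]\to[N]$, define $T_\pi V=(w_{l,j}^\top J_{\pi(j)}V)_{j\le m_l}$. Then
$$\sum_j\max_i(w_{l,j}^\top J_iV)^2=\max_\pi\|T_\pi V\|^2.$$
Each $T_\pi$ is a Gaussian matrix series with independent rows. It satisfies $\|\mathbb ET_\pi^\top T_\pi\|\le C$ and $\|\mathbb ET_\pi T_\pi^\top\|\le Cm/m_l\le C$. By (T2), $\mathbb E\|T_\pi\|\le C\sqrt\lambda$.

The norm $\|T_\pi\|$ is a $C/\sqrt{m_l}$-Lipschitz function of the standardized entries of $W_l$. By (T1), for any constant $A$ it is at most $C\sqrt\lambda$ except with probability $e^{-Am_l\lambda}$. A union bound over the $N^{m_l}\le e^{m_l\lambda}$ maps $\pi$ proves (i).

**Part (ii).** The seminorm $p(V)=\max_i\|J_iV\|$ satisfies $\mathbb Ep(g)\le C(\sqrt m+\sqrt\lambda)\le C\sqrt m$. By (T3), the unit ball contains a $\zeta$-net for $p$ of size at most $\exp(Cm/\zeta^2)$.

For a net point $V'$, consider the closed set
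$$\mathcal K_{V'}=\Big\{W'\in\mathbb R^{m\times m_l}:\ \max_i\|W'^\top J_iV'\|_\infty\le C\sqrt{\lambda/m_l}\Big\}.$$
The Gaussian tail bound gives $\mathbb P(W_l\in\mathcal K_{V'})\ge1/2$. Apply (T1) with $t=C\sqrt m/\zeta$, and take a union bound over the net. With high probability, every $\mathcal K_{V'}$ is within Frobenius distance $t\sqrt{2/m_l}\le C/\zeta$ of $W_l$.

Given $V$, choose a net point with $p(V-V')\le\zeta$. Write $W_l=W'+B$ with $W'\in\mathcal K_{V'}$ and $\|B\|_F\le C/\zeta$. The claim holds with $a_i=W'^\top J_iV'$ and $a_i'=W_l^\top J_i(V-V')$. ∎

### B.4 Proof of Lemma 4.4: refined semismoothness

We work on the event of Lemma B.1 and omit the index $i$. Put $s_l=m_l\tau^{2/3}+1$. Then
$$s_k\le\kappa s_l\ \ (k<l),\qquad\tau\le\sqrt{s_l/m_l},\qquad s_l/\sqrt{m_l}\le C\tau^{2/3}\sqrt M.$$
If $t\in\mathbb R^{m_l}$ satisfies $\|t\|\le C\tau$, then Lemma B.1(d) gives
$$\#\{j:|z_{l,j}|\le|t_j|\}\le|A_l(\tau^{2/3})|+Cm_l\tau^{2/3}=\tilde O(s_l).\tag{B.5}$$
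In particular, $|D_l|=\tilde O(s_l)$.

Consider a perturbed form of (2.1), with $\dot x_0=0$ and
$$\dot z_l=V_l^\top x_{l-1}+W_l^\top\dot x_{l-1}+e_l,\qquad\dot x_l=\iota_l\dot x_{l-1}+\theta_l(\Sigma_l\dot z_l+h_l).\tag{B.6}$$
Assume that $\|e_l\|\le C\tau$, $\|h_l\|\le C$ and $\|h_l\|_0=\tilde O(s_l)$. Unrolling the recursion gives
$$\dot z_l-Z_lV=e_l+\sum_{k<l}\theta_kW_l^\top H_{k+1}^{l-1}(h_k+\Sigma_ke_k),$$
and
$$v^\top\dot x_{L+1}-\langle\nabla f(W),V\rangle=\sum_l\theta_l\langle b_l,h_l+\Sigma_le_l\rangle=\sum_l\theta_l\langle b_l,h_l\rangle+\tilde O(\tau\sqrt M).\tag{B.7}$$
In the first identity, apply Lemma B.1(e) to the terms with $h_k$ and Lemma B.1(a) to the terms with $e_k$. For every set $T$ of size $\tilde O(s_l)$, we obtain
$$\|(\dot z_l-Z_lV)_T\|=\tilde O\big(\sqrt{s_l/m_l}\big),\qquad\|(\dot z_l-Z_lV)_T\|_1=\tilde O(\tau^{2/3}\sqrt M).\tag{B.8}$$

We apply this twice. In both cases, the assumptions on $e_l$ and $h_l$ follow from Lemma B.1(b) and (B.5).

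**Values.** The recursion (B.6) holds with
$$V=\frac U\tau,\quad\dot x_l=\frac{\tilde x_l-x_l}\tau,\quad\dot z_l=\frac{\tilde z_l-z_l}\tau,\quad e_l=U_l^\top\dot x_{l-1},\quad h_l=\frac{\psi(z_l,\tilde z_l-z_l)}\tau.$$
Taking $T=D_{L+1}$ in (B.8) proves (4.4).

Next let $T$ be the union of the supports of $h_l$ and $\psi(z_l,Z_lU)$. It has size $\tilde O(s_l)$ by (B.5). The Lipschitz property of $\psi$ and (B.8) give
$$\|\tau h_l-\psi(z_l,Z_lU)\|_1=\tilde O(\tau^{5/3}\sqrt M).$$
Multiplying (B.7) by $\tau$ and using $\|b_l\|_\infty\le C\sqrt\lambda$ proves (4.2).

**Derivatives.** The recursion also holds with
$$\dot x_l=\tilde J_lV,\quad\dot z_l=\tilde Z_lV,\quad e_l=U_l^\top\dot x_{l-1}+V_l^\top(\tilde x_{l-1}-x_{l-1}),\quad h_l=(\tilde\Sigma_l-\Sigma_l)\dot z_l.$$
By (B.8) with $T=D_l$, we have $\|h_l\|_1\le\|(Z_lV)_{D_l}\|_1+\tilde O(\tau^{2/3}\sqrt M)$. Substitution in (B.7) proves (4.3). ∎

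### B.5 Proof of Lemma 4.5: relative stability

Let $\|V\|=1$ and $\chi_{l,j}=\sum_iq_i\mathbb 1(j\in D_{l,i})$. By (4.3), Cauchy–Schwarz and Lemma 4.3(i),
$$\sum_iq_i|\langle\nabla f_i(\tilde W)-\nabla f_i(W),V\rangle|=\tilde O\Big(\max_l\|\chi_l\|+\tau^{2/3}\sqrt M\,\|q\|_1\Big).$$
Condition (4.5) gives $\tau^{2/3}\le\omega\gamma$. By Lemma 4.1, it therefore suffices to prove that
$$\|\chi_l\|^2=\tilde O(\omega^2\gamma^2M)\,Q(q)\qquad\text{for every }l.\tag{B.9}$$

We use two observations. First, (4.5) implies $M\ge\omega^{-6}\gamma^{-10/3}$, so $1/\gamma\le\omega^2\gamma^2M$. Second, if the sets $E_i$ have size at most $s$, the triangle inequality gives
$$\Big\|\sum_iq_i\mathbb 1_{E_i}\Big\|^2\le s\|q\|_1^2\le2sQ(q).\tag{B.10}$$

**The trunk.** Let $l\le L$. A coordinate $j\in D_{l,i}$ satisfies $|z_{l,i,j}|\le|\tilde z_{l,i,j}-z_{l,i,j}|$. Hence at most $Cm\tau$ elements of $D_{l,i}$ lie outside $A_{l,i}(\sqrt\tau)$. Lemma 4.2(i) and (B.10) give
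$$\|\chi_l\|^2\le C\big(m\tau+\gamma m\sqrt\tau+\lambda\big)Q(q).$$
By (4.5), $m\tau\le\omega^4\gamma^2M$ and $m\sqrt\tau\le\sqrt{\kappa M\cdot m\tau}\le\sqrt\kappa\,\omega^2\gamma M$. This proves (B.9) for $l\le L$.

**The last layer.** We omit the index $L+1$. Let $r=\omega^2\gamma$ and $\Delta_j=\sqrt M\max_i|(Z_iU)_j|$. Lemma 4.3(i) gives $\sum_j\Delta_j^2\le C\lambda M\tau^2$.

If $j\in D_i$, then either $j\in A_i(\Delta_j+r)$ or $|(\tilde z_i-z_i-Z_iU)_j|>r/\sqrt M$. By (4.4), the number of $j\in D_i$ of the second kind is
$$\tilde O(M\tau^{8/3}/r^2)=\tilde O(\omega^4\gamma^{22/9}M).$$
By (B.10), their contribution satisfies (B.9). It remains to bound $\sum_j\mu_j(q,\Delta_j+r)^2$.

By Lemma 4.2(i), the indices with $\Delta_j\le r$ contribute at most $C(Mr\gamma+\lambda)Q(q)$. This satisfies (B.9).

Divide the other indices into groups $t<\Delta_j\le2t$, for $t=r,2r,4r,\dots$. Since $r\ge\tau$, only $O(\lambda)$ groups are nonempty. The group at scale $t$ has $\tilde O(M\tau^2/t^2)$ members. Apply Lemma 4.2(ii) at radius $3t$, and bound $\mu_j$ by $\|q\|_1$ at the exceptional indices. The contribution of the group is
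$$\tilde O\Big(\frac{M\tau^2(t+\gamma)^{2/3}}{t^2}+\frac1\gamma\Big)Q(q).$$
The first term decreases in $t$. At $t=r$ it is at most $2M\tau^2\gamma^{2/3}/r^2\le2\omega^2\gamma^2M$. This completes the proof of (B.9). ∎

## C Proofs of Technical Lemmas

### C.1 Proof of Lemma B.1: bounds at initialization

Let $l\le L$, and let $a,x$ be independent of $W_l$. Gaussian concentration and Bernstein's inequality give, with high probability,
$$\begin{aligned}\big|\langle a,\sigma(W_l^\top x)\rangle-\pi^{-1/2}\langle a,\beta\rangle\|x\|\big|&\le C\sqrt{\lambda/m}\,\|a\|\|x\|,\\ \big|\|\sigma(W_l^\top x)\|^2-\|x\|^2\big|&\le C\sqrt{\lambda/m}\,\|x\|^2.\end{aligned}\tag{C.1}$$

(a) The spectral norm bounds follow from (T1) and $m\le\kappa M$. Each residual block is then $(1+C\theta)$-Lipschitz, and $(1+C\theta)^L\le e^{C\kappa}$. The same product bounds $\|H_k^l\|$. Gaussian concentration gives $\|W_1^\top(x_i-x_{i'})\|\le2\|x_i-x_{i'}\|$.

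The bounds on $x_{1,i}$ follow from (C.1). The upper bound extends to $l\le L$ by the Lipschitz property. The lower bound extends because the coordinates of $x_{l,i}$ are nondecreasing in $l$.

(b) For $\|U\|_\vee\le1$, the same products bound $\|\tilde H_k^l\|$ and $\|\tilde x_{l,i}\|$ by $C$. Unrolling (2.1) gives
$$\|\tilde J_{l,i}V\|\le C\sum_k\theta_k\|V_k\|_F\le C\|V\|_\theta.$$
The other derivative bounds follow from (2.1). The increment bounds follow by integration. No bound on $\|W_1\|$ is needed, because $J_0=0$.

(c) Condition on the trunk. Then $f_i(W)$, and each coordinate of $b_{l,i}$ with $l\le L$, has the form $\sum_jv_jX_j$. The $X_j$ are i.i.d. and satisfy $|X_j|\le|w_{L+1,j}^\top a|$ for a fixed vector $a$ with $\|a\|\le C$. Since $\sum_jv_j=0$, the sum is centered, and its sub-Gaussian norm is at most $C$.

(d) Condition on the layers below $l$, and put $\rho=\rho(x_{l-1,i},x_{l-1,i'})$. By (a), membership in both sets requires two standard Gaussians, with covariance determinant $\rho^2$, to lie in $[-Cr,Cr]$. By (B.1), this has probability at most
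$$C(1+2/r^2+\rho^2/r^4)^{-1/2}\le Cr^2/(r+\rho).$$
Chernoff's inequality proves the claim for dyadic $r\in[1/M,1]$. Monotonicity extends it to all $r\le1$. For $r>1$ it is immediate.

(e) Condition on the layers below $l$. Fix $T$ and a support of size $s$ for $h$. The vector $H_{k+1}^{l-1}h$ has norm at most $C\|h\|$ and lies in a fixed subspace of dimension at most $s$. By (T1), the left side is at most $C(\sqrt{|T|}+\sqrt s+t)\|h\|/\sqrt{m_l}$ for all such $h$, except with probability $e^{-t^2/2}$. Take $t=C\sqrt{(|T|+s)\lambda}$ and sum over both supports. ∎

### C.2 Proof of Lemma B.2: random features pass through the trunk

Put $\epsilon_m=\lambda/\sqrt m$ and $\bar\phi=\phi\,\mathbb 1(|\phi|\le\sqrt{m/\lambda})$. The event removed by this truncation has probability at most $\lambda/m$. On that event, the integral of $\sigma(u^\top x)^2$ is at most $C\lambda^2/m$. Cauchy–Schwarz gives $|F_\phi-F_{\bar\phi}|\le C\epsilon_m$ on the sphere.

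The vectors $u_j=\sqrt{m/2}\,w_{1,j}$ are independent standard Gaussians. Set $\alpha_j'=\bar\phi(u_j)/\sqrt{2m}$. Then
$$\langle\alpha',x_{1,i}\rangle=\frac1m\sum_j\bar\phi(u_j)\sigma(u_j^\top x_i).$$
Clip the second factor at $C\sqrt\lambda$. With high probability this changes no summand, and it changes the mean by at most $\epsilon_m$. The clipped summands are bounded by $C\sqrt m$ and have variance at most $C\lambda$. Bernstein's inequality gives
$$\langle\alpha',x_{1,i}\rangle=F_\phi(x_i)+O(\epsilon_m).$$
The variables $\bar\phi(u_j)^2$ lie in $[0,m/\lambda]$ and have mean at most $1$. Hence $\|\alpha'\|\le C$ with high probability.

Let $a_0=\langle\alpha',\beta\rangle$ and $\alpha''=\alpha'-a_0\beta$. Since $\alpha''\perp\beta$, (C.1) shows that each residual block changes the inner product with $\alpha''$ by $O(\theta\epsilon_m)$. Therefore
$$\langle\alpha'',x_{L,i}\rangle=F_\phi(x_i)-a_0/\sqrt\pi+O(\epsilon_m).\tag{C.2}$$

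It remains to restore the constant. By (C.1), each residual block updates the pair $(B,R)=(\langle\beta,x_{l,i}\rangle,\|x_{l,i}\|^2)$ by the map
$$(B,R)\mapsto\big(B+\theta\sqrt{R/\pi},\ R+2\theta B\sqrt{R/\pi}+\theta^2R\big),$$
up to an error $O(\theta\epsilon_m)$. This map does not depend on $i$. It is $(1+C\theta)$-Lipschitz on a square $[c,C]^2$ that contains all the pairs. At $l=1$, all the pairs are within $O(\epsilon_m)$ of $(\pi^{-1/2},1)$.

Since $\theta L\le\kappa$, it follows that $\langle\beta,x_{L,i}\rangle=B_*+O(\epsilon_m)$ for all $i$, where $B_*=\langle\beta,x_{L,1}\rangle\ge c$. By (C.2), the vector $\alpha=\alpha''+a_0\beta/(\sqrt\pi B_*)$ has the required properties. ∎

### C.3 Proof of Lemma B.3: local nondeterminism in the last layer

**Localized functions.** Let $\mathsf H_p$ be the orthonormal Hermite polynomials. The Hermite coefficients of $\sigma$ satisfy
$$a_{2p}^2=\frac{((2p-3)!!)^2}{2\pi(2p)!}\asymp p^{-5/2}\qquad(p\ge1),$$
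and $\mathbb E[\mathsf H_p(u^\top x')\sigma(u^\top x)]=a_p(x^\top x')^p$ for unit vectors $x,x'$ (Daniely et al., 2016).

For $i\in[N]$ and $P\in[M]$, put
$$\Lambda_P^2=\sum_{p\ge P}a_{2p}^2,\qquad\phi_{i,P}(u)=\Lambda_P^{-1}\sum_{p\ge P}a_{2p}\mathsf H_{2p}(u^\top x_i).$$
Then $\mathbb E\phi_{i,P}^2=1$, and
$$F_{\phi_{i,P}}(x_i)=\Lambda_P\ge cP^{-3/4},\qquad|F_{\phi_{i,P}}(x)|\le(x_i^\top x)^{2P}\le e^{-P\rho(x_i,x)^2}.\tag{C.3}$$
Apply Lemma B.2 to these $NM$ functions, and condition on the trunk.

**A determinant bound.** Let $k=\lceil\lambda\rceil$, and fix indices $i_1,\dots,i_k$, allowing repetitions. Let $\Gamma$ be the Gram matrix of the vectors $x_{L,i_a}$. Then $\Gamma+r^2I$ is the Gram matrix of
$$\bar x_a=(x_{L,i_a},\ r\mathbf e_a)\in\mathbb R^{m+k},$$
where the $\mathbf e_a$ are the coordinate vectors of $\mathbb R^k$. Let $d_a$ be the distance from $\bar x_a$ to the span of its predecessors. Clearly $d_a\ge r$. By (B.1),
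$$\mathbb P\big(j\in A_{L+1,i_a}(r)\text{ for all }a\big)\le e^k\det(I+\Gamma/r^2)^{-1/2}=e^k\prod_{a\le k}\frac r{d_a}.\tag{C.4}$$

For $a\ge2$, let $t=\min_{b<a}\rho(x_{i_a},x_{i_b})$. We claim that
$$d_a\ge c\lambda^{-3/4}t^{3/2}.\tag{C.5}$$
If $t<\gamma$, this follows from $d_a\ge r\ge\gamma$. Otherwise, let $P=\lceil\lambda/t^2\rceil\le M$, and let $\alpha$ be the vector associated with $\phi_{i_a,P}$. By (C.3) and (4.1),
$$\langle\alpha,x_{L,i_a}\rangle\ge cP^{-3/4}-r,\qquad|\langle\alpha,x_{L,i_b}\rangle|\le e^{-\lambda}+\frac{C\lambda}{\sqrt m}\le\frac r{\sqrt k}\quad(b<a).$$
The vector $\big(\alpha,\,-r^{-1}\sum_{b<a}\langle\alpha,x_{L,i_b}\rangle\mathbf e_b\big)$ has norm at most $C$ and is orthogonal to $\bar x_1,\dots,\bar x_{a-1}$. Its inner product with $\bar x_a$ is $\langle\alpha,x_{L,i_a}\rangle$. Thus $Cd_a\ge cP^{-3/4}-r$. Since $d_a\ge r$, this proves (C.5).

**Moments.** From (C.5) and $d_a\ge r$, we obtain for $a\ge2$
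$$\frac r{d_a}\le C\lambda^{3/4}\sum_{b<a}\min\big(1,\ r\rho(x_{i_a},x_{i_b})^{-3/2}\big).$$
For $a=1$, we have $d_1\ge c$ and $r\|q\|_1\le\Pi(q,r)$. Multiply (C.4) by $q_{i_1}\cdots q_{i_k}$, and sum successively over $i_k,\dots,i_1$. This gives
$$\mathbb E\,\mu_{L+1,j}(q,r)^k\le\big(Ck\lambda^{3/4}\Pi(q,r)\big)^k.$$
Markov's inequality and $e^{-k}\le1/M$ complete the proof. ∎
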